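# How Large a Factor Zoo Can Be Culled?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bakshi, Christensen, Crosby, and Gao (2025) choose $k$ of $K$ factors by minimizing the distance to the stochastic discount factors (SDFs) that price $N$ assets within their bid-ask spreads. They prove consistency for fixed $K$ and $N$. We prove finite-sample bounds that let both be nearly exponential in the sample size $T$, provided some SDF prices every risky asset inside its spread with a standardized margin $1/\Lambda$. With a gain-loss bound, winsorized returns, and a clipped SDF, the excess distance for independent data is of order at most $\sqrt{(k\log(KT)+\Lambda^2\log N)/T}$. This requires two moments of returns and none of the factors. The unmodified estimator obeys the same bound under sub-Gaussian conditions, for fixed $\Lambda$ and up to a logarithmic factor. Both results extend to mixing data. Under the gain-loss bound, with $K/k$ and $\Lambda$ above fixed constants and $N\ge\Lambda^5$, uniform consistency is possible if and only if $k\log(K/k)+\Lambda^2\log N=o(T)$. Our rate is then minimax once $K/k$ exceeds a power of $T$. Finally, for the squared distance with light tails and fixed misspecification, even a strongly identified loading has minimax rate $(\log N/T)^{1/4}$ when $N\ge T^2$ and $\log N=o(T)$.

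Keywords: Factor zoo, best subset selection, bid-ask spreads, oracle inequalities, minimax rates

## 1 Introduction

Empirical asset pricing works with long lists of factors, wide cross-sections, and short samples. Bakshi, Christensen, Crosby, and Gao (2025), henceforth BCCG, show that mixed-integer programming can find the small factor model closest to the set of admissible SDFs. Their application has 64 factors, 203 assets, and 312 months. Their main theorem holds the first two numbers fixed, gives no rate, and is stated without the gain-loss bound that the application imposes.

How many factors and assets can the method handle, and could another method handle more? This paper answers both questions for markets in which some SDF prices every risky asset strictly inside its spread.

**Finite-sample guarantees.** BCCG's theorem has three conclusions, concerning pricing errors, the selected subset, and the loadings. We give a finite-sample version of each, in which the numbers of factors and assets enter through their logarithms. Theorem 1 treats the original estimator under sub-Gaussian conditions. Theorem 2 treats the estimator with a gain-loss bound. After returns are winsorized and the fitted SDF is clipped, it needs only second moments of returns. Both theorems allow mixing data and misspecification. Neither needs a unique best model or an eigenvalue condition.

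**Optimality.** Theorem 3 gives lower bounds for independent data. Under the gain-loss bound, and in the range of dimensions stated in Corollary 2, they show that best subset selection is uniformly consistent whenever any method is. Theorem 4 shows that a wide cross-section changes the rate for loadings. In a misspecified one-factor model with bounded data and $T^2\le N=e^{o(T)}$, the optimal rate under the squared distance is $(\log N/T)^{1/4}$, although the factor is known and strongly identified.

**Related work.** The closest result is BCCG's Theorem 1. Hansen, Heaton, and Luttmer (1995) give large-sample theory for the distance of Hansen and Jagannathan (1997) with frictions and a fixed set of assets. Korsaye, Quaini, and Trojani (forthcoming) establish the duality between frictions and portfolio penalties. Carrasco and Nokho (2024) let the number of assets grow in a regularized version of the distance.

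High-dimensional factor selection is studied by Feng, Giglio, and Xiu (2020), Borri, Chetverikov, Liu, and Tsyvinski (2026), Chen, Ding, Li, and Zheng (2026), and Feng, Lan, Wang, and Zhang (2026). Their guarantees concern regression or Sharpe ratio criteria. We know of no earlier finite-sample or minimax theory for factor selection by distance to the positive SDFs that respect bid-ask spreads.

Several ingredients come from elsewhere. Relaxed moment constraints yield bounds logarithmic in their number in Dudík, Phillips, and Schapire (2007), and exposure limits play a similar role in Fan, Zhang, and Yu (2012). Bounding multipliers through a strictly feasible point is classical (see Nedić and Ozdaglar, 2009). Our Lemmas 1 and 2 make the duality and feasibility arguments of BCCG quantitative. Bounds that improve with the fit of the best model appear in Srebro, Sridharan, and Tewari (2010). The lower bounds use the mixture method of signal detection (Baraud, 2002). Fourth-root rates are known for entire coefficient vectors in $\ell_1$ balls (Raskutti, Wainwright, and Yu, 2011), whereas our parameter has dimension two.

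Section 2 sets out the estimators and their guarantees. Section 3 presents the lower bounds, and Section 4 concludes. The theorems are proved in Appendix A.

## 2 Methodology and Guarantees

Sections 2.1 and 2.2 restate the framework of BCCG. Section 2.3 analyzes the original estimator, Section 2.4 adds the gain-loss bound, and Section 2.5 turns to subsets and loadings.

### 2.1 Admissible SDFs and Distance Measures

We observe a strictly stationary series $(\mathbf f_t,\mathbf R_t,\mathbf c_t)_{t=1}^T$. It contains $K$ factors, the first equal to one, and $N\ge2$ gross returns scaled by the risk-free return, with proportional half-spreads $c_{i,t}\in[0,1]$. Asset 1 is risk free and has no spread, so SDFs are normalized to have mean one.

Write $\mathbb E_T$ for the sample mean, and $\|\cdot\|_q$ and $\|\cdot\|_{T,q}$ for the population and sample $L^q$ norms. Vector norms are $|\cdot|_1$ and $|\cdot|_2$. For $r\in\{1,2\}$, let $\|Z\|_{\psi_r}=\inf\{x>0:\mathbb E e^{|Z/x|^r}\le2\}$.

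For $i=2,\dots,N$, fix a scale $\sigma_i>0$ and put
$$X_i=(R_i-1)/\sigma_i,\qquad \kappa_i=\mathbb E[c_i]/\sigma_i,\qquad \hat\kappa_i=\mathbb E_T[c_i]/\sigma_i .$$

SDFs take values in an interval $I$. Positivity alone corresponds to $I=[0,\infty)$, and we then set $\gamma=1$. A gain-loss bound (Bernardo and Ledoit, 2000) corresponds to $I=[\ell,u]$ with $0<\ell<1<u<\infty$, and we then set $\gamma=\min\{1-\ell,u-1\}$. The point of $I$ nearest to $x$ is $[x]_I$.

The admissible set is
$$\mathcal N=\{n\in L^2:\ n\in I,\ \mathbb E n=1,\ |\mathbb E[nX_i]|\le\kappa_i\text{ for all }i\}.$$
Its sample version $\mathcal N_T\subset I^T$ uses $\mathbb E_T$ and $\hat\kappa_i$. For $q\in\{1,2\}$, define
$$D(y)=\inf_{n\in\mathcal N}\|y-n\|_q,\qquad D_T(y)=\inf_{n\in\mathcal N_T}\|y-n\|_{T,q}.$$
The criteria of BCCG are $Q=D^q$ and $Q_T=D_T^q$. They do not depend on the scales $\sigma_i$.

**Assumption 1.** *For all $i\ge2$, $\mathbb E X_i^2\le1$ and $\|c_i-\mathbb E c_i\|_{\psi_2}\le\sigma_i$. There are $\Lambda\ge1$ and $n^0\in\mathcal N$ with $|\mathbb E[n^0X_i]|\le\kappa_i-1/\Lambda$ for all $i\ge2$.*

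For square-integrable returns, the first sentence only fixes the scales. The number $\Lambda$ compares an asset's scale with the room left inside its spread. For fixed $N$ and $I=[0,\infty)$, BCCG's assumptions imply Assumption 1 for some scales and some $\Lambda$.

### 2.2 Best Subset Selection

**Problem 1 (Positivity only).** *Let $I=[0,\infty)$. Let $\mathcal H\subset\mathbb R^K$ be a nonrandom set of vectors with at most $k$ nonzero entries that contains $(1,0,\dots,0)'$. Minimize $D_T(\mathbf f'\eta)$ over $\mathcal H$.*

Here we write $y_\eta=\mathbf f'\eta$ and $D^*=\inf_{\mathcal H}D(y_\eta)$. Taking all $k$-sparse vectors in a box gives BCCG's Problem 1.

**Problem 2 (Gain-loss bound).** *Let $I=[\ell,u]$ and $2\le b\le\infty$. Let $\mathcal H$ consist of the vectors with entries bounded by $b$ in absolute value and at most $k-1$ nonzero entries besides the first. Minimize $D_T(\mathbf f'\eta)$ over $\mathcal H$, subject to $\mathbb E_T[\mathbf f'\eta]=1$ and $\mathbf f_t'\eta\in I$ for all $t$.*

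This is BCCG's Problem 2 with the constant always selected. Here we write $y_\eta=[\mathbf f'\eta]_I$, which enforces the bound out of sample and leaves the fitted values unchanged. The benchmark $D^*$ is the infimum of $D(y_\eta)$ over those $\eta\in\mathcal H$ with $\mathbb E[\mathbf f'\eta]=1$ and $\mathbf f'\eta\in I$ almost surely.

Let $\beta(m)$ be the $\beta$-mixing coefficient of the data at lag $m$. Fix $\delta\in(0,1)$ and an integer $1\le m\le T$. With $T_m=\lfloor T/m\rfloor$, define
$$v^2=\frac{k\log(eK/k)+k\log(e+T_m/k)+\log(1/\delta)}{T_m},\qquad a^2=\frac{\log(2N/\delta)}{T_m},\qquad \varepsilon=v+\Lambda a .$$
The term $v$ is the cost of searching over factors, and $\Lambda a$ is the cost of the cross-section. For independent data, take $m=1$, so that $\beta(m)=0$. Under geometric mixing, take $m$ of order $\log T$.

A *solution* $\hat\eta$ is any feasible point whose objective is within $\varepsilon$ of the infimum. We write $\hat y=y_{\hat\eta}$ and evaluate $D(\hat y)$ under the stationary law with $\hat\eta$ held fixed.

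### 2.3 Accuracy of the Original Estimator

Problem 1 puts no cap on the SDF, so we impose conditions on tails.

**Assumption 2.** *For some $L\ge1$:*

*(i) $\|n^0\|_{\psi_2}\le L$ and $\|X_i\|_{\psi_2}\le L$ for all $i$.*

*(ii) $\|\mathbf f'\eta\|_{\psi_2}\le L(1+\|\mathbf f'\eta\|_1)$ for all $\eta\in\mathcal H$.*

*(iii) If $q=1$, then $D^*$ is unchanged when admissible SDFs are restricted to $\|n\|_{\psi_2}\le L$.*

Gaussian factors satisfy (ii) with an absolute constant, whatever their covariance matrix and however large the box. Condition (iii) excludes a benchmark that relies on huge SDF values in very rare states.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are $C,c_0>0$, depending only on $(L,\Lambda)$, with the following property. If $\varepsilon\le c_0$, then with probability at least $1-\delta-T\beta(m)$, Problem 1 is feasible and every solution satisfies*
$$D(\hat y)\le D^*+CB\varepsilon .$$
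*Here $B=1$ if $q=1$, or if $|\mathbf f'\eta|\le L$ almost surely for each $\eta\in\mathcal H$. Otherwise $B=\sqrt{\log(e/\varepsilon)}$.*

For independent data and fixed $(L,\Lambda)$, the estimator is therefore consistent whenever $k\log(eK/k)+\log N=o(T)$. These rates ask more of the data than the ergodicity and second moments assumed by BCCG. Under their assumptions alone, our lemmas give almost sure convergence in fixed dimensions (Remark 1 in Appendix A).

### 2.4 Heavy Tails and the Gain-Loss Bound

Under a gain-loss bound, Assumption 2 can be dropped. We winsorize each $X_{i,t}$ at $\pm1/a$ before solving the program, which requires known scales $\sigma_i$. The distance $D$ still refers to the original returns.

**Theorem 2.** *Suppose Assumption 1 holds with $I=[\ell,u]$. There are $C,c_0>0$, depending only on $(\ell,u)$, with the following property. If $\varepsilon\le c_0$, then with probability at least $1-\delta-T\beta(m)$, Problem 2 with winsorized returns is feasible and every solution satisfies*
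$$D(\hat y)\le D^*+C\varepsilon,\qquad \mathbb P(\mathbf f'\hat\eta\notin I)\le Cv^2 ,$$
*where $\mathbb P$ refers to a new draw of $\mathbf f$. Winsorizing may be omitted if $\mathbb E|X_i|^j\le\frac12j!\,a^{2-j}$ for all $i$ and all integers $j\ge2$.*

The second inequality shows that clipping is rarely active. The last condition holds for uniformly sub-exponential returns once $a$ is small.

With unbounded factors, few linear SDFs may lie in $I$ almost surely, which weakens the benchmark. The proof also covers a variant without this feature. Minimizing $D_T([\mathbf f'\eta]_I)$ over $\mathcal H$, with no other constraint, gives the first inequality with $\inf_{\mathcal H}D([\mathbf f'\eta]_I)$ in place of $D^*$.

### 2.5 The Selected Factors and Their Loadings

**Corollary 1.** *Let $\Delta=CB\varepsilon$ in Theorem 1 and $\Delta=C\varepsilon$ in Theorem 2, and let $Q^*=(D^*)^q$. On the event of either theorem:*

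*(i) $Q(\hat y)-Q^*\le q\Delta(D^*+\Delta)^{q-1}$.*

*(ii) Let $S^*$ be a set of factors such that $D(y_\eta)>D^*+\Delta$ whenever $\eta\in\mathcal H$ omits a member of $S^*$. Then the support of $\hat\eta$ contains $S^*$, and equals it if $|S^*|=k$.*

*(iii) If $Q(y_\eta)\ge Q^*+\mu|\eta-\eta^*|_2^2$ on $\mathcal H$ for some $\mu>0$, then $|\hat\eta-\eta^*|_2^2\le q\Delta(D^*+\Delta)^{q-1}/\mu$.*

Each part follows directly from $D(\hat y)\le D^*+\Delta$. The three parts correspond to displays (16)–(18) of BCCG. For $q=2$, the bound on loadings is of order $\Delta$ under correct specification, but of order $\sqrt{D^*\Delta}$ when $D^*\ge\Delta$. Section 3.2 shows that the slower rate cannot be avoided in general.

## 3 Optimality

### 3.1 Limits on Factor Selection

A *design* is a law for independent and identically distributed data. A *rule* maps the sample, possibly at random, to a function $\hat y$ of the factors. This function need not be sparse or linear. A design is *correctly specified* if $\mathbf f'\eta\in\mathcal N$ for some $\eta\in[-2,2]^K$ that uses the constant and at most $k-1$ other factors.

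**Theorem 3.** *Fix $I$ and $q\in\{1,2\}$. Let $k\ge2$ and $\Lambda\ge48/\gamma$. Each part below holds for a finite family of correctly specified designs that satisfy Assumption 1.*

*(a) Let $K\ge3$ and $N\ge\Lambda^2$. For some $c>0$ depending only on $\gamma$, every rule has, under some design in the family and with probability at least $1/3$,*
$$D(\hat y)>c\min\Big\{1,\ \Lambda\sqrt{\log(1+N/\Lambda^4)/T}\Big\}.$$
*Moreover, each design has one nonconstant factor such that every function of the other factors has distance above this level. Any attempt to name that factor fails with probability at least $1/3$ under some design.*

*(b) Let $U\ge1$. There are $c,J_0>0$, depending only on $(\gamma,U)$, such that the following holds if $K\ge J_0k$. Every rule with $|\hat y|\le U$ has, under some design in the family and with probability at least $1/2$,*
$$D(\hat y)>c\min\Big\{1,\ \sqrt{k\log(eK/k)/T}\Big\}.$$

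**Corollary 2.** *Fix $I=[\ell,u]$, and take $J_0$ from Theorem 3(b) with $U=u$. Let the dimensions vary with $T$, subject to $k\ge2$, $K\ge J_0k$, $\Lambda\ge48/\gamma$, and $N\ge\Lambda^5$. Put*
$$r_T^2=\frac{k\log(eK/k)+\Lambda^2\log N}{T}.$$
*Some rule has $(D(\hat y)-D^*)_+\to0$ in probability, uniformly over the designs satisfying Assumption 1, if and only if $r_T\to0$. In that case winsorized Problem 2 is such a rule. If also $K/k\ge T^\alpha$ for a fixed $\alpha>0$, the minimax rate is $r_T$ and this rule attains it.*

**Proof.** Clipping never increases $D$, so we may assume $|\hat y|\le u$. Since $\log(1+N/\Lambda^4)\ge\frac15\log N$, Theorem 3 gives a lower bound of order $\min\{1,r_T\}$. If $r_T\to0$, then $k/T\to0$, so $\varepsilon\to0$ when $\delta\to0$ slowly enough. If also $K/k\ge T^\alpha$, then $\varepsilon=O(r_T)$ for each fixed $\delta$. Now apply Theorem 2. ∎

For $I=[0,\infty)$ and $\Lambda=48$, the factors and the $X_i$ in these designs are bounded by one, and the SDFs exhibited in the proof are bounded by two. Assumption 2 then holds on the $k$-sparse vectors in $[-2,2]^K$, with $L=3k$ and $B=1$. Thus the rate in the bounded case of Theorem 1 is also optimal for fixed $k\ge2$, when $K$ and $N$ are large and $KN\ge T^\alpha$.

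### 3.2 Limits on Estimating Loadings

**Theorem 4.** *Let $q=2$, $I=[0,\infty)$, $K=k=2$, and $\mathcal H=[-2,2]^2$. Let $N\ge36$, put $\theta^2=T^{-1}\log(1+\max\{1,N/T\})$, and let $2\theta\le d\le1/4$. There is a finite family of designs, each of which satisfies:*

*(i) Assumptions 1 and 2 with $\Lambda=24$ and $L=5$, and $|\mathbf f'\eta|\le L$ on $\mathcal H$;*

*(ii) $d\le D^*\le2d$, and $Q(y_\eta)\ge Q^*+\frac18|\eta-\eta^*|_2^2$ for all $\eta$, where $\eta^*\in\mathcal H$ is the minimizer.*

*Every estimator $\tilde\eta$ has, under some design in the family and with probability at least $1/3$,*
$$|\tilde\eta-\eta^*|_2\ge\tfrac1{26}\min\big\{\sqrt{d\theta},\ N^{1/4}\theta\big\}.$$

Suppose $\log N=o(T)$. For fixed $d$, uniform $\sqrt T$-consistency is impossible as soon as $N\to\infty$. If $N\ge T^2$, then $\theta$ and $\varepsilon$ are of the same order for fixed $\delta$, and Corollary 1(iii) matches the lower bound. The minimax rate over all designs satisfying (i) and (ii) is then
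$$\Big(\frac{d^2\log N}{T}\Big)^{1/4},$$
and BCCG's estimator attains it. The reason for the slow rate is that many pricing constraints can be nearly binding. The data cannot reveal which ones bind, yet together they move the best loading.

## 4 Conclusion

Room inside the bid-ask spread limits the gross position of the portfolio that exposes a model's mispricing. This makes the cost of additional test assets logarithmic. A gain-loss bound, with winsorizing and clipping, reduces the tail requirement to two moments of returns. In the range covered by Corollary 2, no method is uniformly consistent on a larger zoo or cross-section than best subset selection.

The results concern rates, and the constants are not calibrated to any data set. They do not cover risky assets with zero spreads. The optimal dependence on $\Lambda$ also remains open when $N$ is small relative to $\Lambda^4$.

## Appendix A: Technical Results and Proofs

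Replacing an SDF by its conditional expectation given $(\mathbf f,\mathbf R,\mathbf c)$ preserves admissibility and slack. It increases neither its distance to a function of the factors nor its $\psi_2$ norm. We therefore treat SDFs as functions of one observation. We use the convention $D^0=1$.

### A.1 Duality and Feasibility

The first lemma bounds $D_T$ from below, and the second bounds it from above. Let $\phi(y,x)=\inf_{n\in I}\{|n-y|^q+xn\}$.

**Lemma 1.** *Under Assumption 1, for each $y\in L^2$ there is a payoff $g=\lambda_0+\lambda'\mathbf X$, with price $\pi=\lambda_0+\sum_i\kappa_i|\lambda_i|$, such that $Q(y)=\mathbb E\phi(y,g)-\pi$ and*
$$|\lambda_0|+|\lambda|_1\le C_\gamma\Lambda D(y)^{q-1}(1+\|y\|_2+\|n^0\|_2),\tag{A1}$$
$$Q_T(y)\ge Q(y)-|(\mathbb E_T-\mathbb E)\phi(y,g)|-|\lambda|_1\max_i|\hat\kappa_i-\kappa_i|.\tag{A2}$$
*If $q=2$, the element of $\mathcal N$ nearest to $y$ is $n_y=[y-g/2]_I$. If $q=1$ and $I=[0,\infty)$, then $|\phi(y,g)|\le|y|$ almost surely.*

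**Proof of Lemma 1.** Let $V(z_0,z)$ be the infimum of $\mathbb E|n-y|^q$ over $I$-valued $n\in L^2$ with $\mathbb En=1+z_0$ and $|\mathbb E[nX_i]-z_i|\le\kappa_i$ for all $i$. This function is convex and nonnegative. Mixing $n^0$ with a small weight on one of the constants $1\pm\gamma$ shows that it is finite near the origin. It therefore has a subgradient $-(\lambda_0,\lambda)$ there.

For any $I$-valued $n\in L^2$, apply the subgradient inequality at $z_0=\mathbb En-1$ and $z_i=\mathbb E[nX_i]-\kappa_i\operatorname{sign}\lambda_i$. This gives
$$\mathbb E\big[|n-y|^q+gn\big]-\pi\ge Q(y).\tag{A3}$$
Since $\mathbb E[gn]\le\pi$ on $\mathcal N$, the infimum of the left side equals $Q(y)$.

The infimum can be taken pointwise. For $q=2$, the unique minimizer is $[y-g/2]_I$. The projection $n_y$ also attains the infimum, so the two coincide and $\mathbb E[gn_y]=\pi$. For $q=1$ and bounded $I$, one of $\ell$, $[y]_I$, and $u$ is a minimizer. For $q=1$ and $I=[0,\infty)$, inserting large multiples of $\mathbb I[g<-1]$ in (A3) shows that $g\ge-1$ almost surely. Then $0$ or $y_+$ is a minimizer, and $\phi(y,g)=y_-+y_+\min\{g,1\}$.

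Next, every $I$-valued $n\in L^2$ satisfies
$$\pi-\mathbb E[gn]\le qD(y)^{q-1}\|n-y\|_q .\tag{A4}$$
For $q=1$ this follows from (A3). For $q=2$, the pointwise optimality condition $(2(n_y-y)+g)(n-n_y)\ge0$ gives
$$\pi-\mathbb E[gn]\le2\mathbb E[(n_y-y)(n-n_y)]\le2\mathbb E[(n_y-y)(n-y)],$$
and the Cauchy–Schwarz inequality applies.

At $n=n^0$, the left side of (A4) is at least $|\lambda|_1/\Lambda$. At the constant $n=1-\gamma\operatorname{sign}\lambda_0$, it is at least $\gamma|\lambda_0|-2|\lambda|_1$. These two bounds give (A1).

Finally, each $n\in\mathcal N_T$ has $\mathbb E_T[gn]\le\lambda_0+\sum_i\hat\kappa_i|\lambda_i|$. Hence $\mathbb E_T|n-y|^q\ge\mathbb E_T\phi(y,g)-\lambda_0-\sum_i\hat\kappa_i|\lambda_i|$, which gives (A2). ∎

**Lemma 2.** *Suppose Assumption 1 holds and $n^\circ\in\mathcal N$. Let $\zeta$ bound $|\hat\kappa_i-\kappa_i|$, $|(\mathbb E_T-\mathbb E)n|$, and $|(\mathbb E_T-\mathbb E)[nX_i]|$ for all $i$ and all $n\in\{1,n^0,n^\circ\}$. If $\tau=6\Lambda\zeta/\gamma\le1$, then some $\check n\in\mathcal N_T$ satisfies $|\check n-n^\circ|\le2\tau(2+n^0+n^\circ)$ at every date.*

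**Proof of Lemma 2.** Put $\bar n=(1-\tau)n^\circ+\tau n^0$. Then $|\mathbb E_T\bar n-1|\le\zeta$ and $|\mathbb E_T[\bar nX_i]|\le\kappa_i-\tau/\Lambda+\zeta$. Choose $w\in\{1-\gamma,1+\gamma\}$ and $0\le\vartheta\le\zeta/\gamma$ so that $\check n=(1-\vartheta)\bar n+\vartheta w$ has sample mean one. Since $w\le2$ and $|\mathbb E_TX_i|\le2$,
$$|\mathbb E_T[\check nX_i]|\le\hat\kappa_i-\tau/\Lambda+2\zeta+4\zeta/\gamma\le\hat\kappa_i .$$
The bound on $|\check n-n^\circ|$ follows from $\vartheta\le\tau$. ∎

**Remark 1.** Under BCCG's fixed-dimensional assumptions, the ergodic theorem and (A2) give $\liminf D_T(y_\eta)\ge D(y_\eta)$ almost surely for each $\eta$. Lemma 2 gives $\limsup D_T(y_\eta)\le D(y_\eta)$. The map $\eta\mapsto D_T(y_\eta)$ has Lipschitz constant $(\mathbb E_T|\mathbf f|_2^2)^{1/2}$, so convergence is uniform on their box. Exact minimizers thus satisfy $D(\hat y)\to D^*$ almost surely.

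### A.2 Deviation Bounds

The lemma of Berbee (1979) replaces a random vector by a copy independent of a given $\sigma$-field. The two differ with probability equal to their $\beta$ coefficient. Apply it successively along each residue class of dates modulo $m$. Outside an event of probability $T\beta(m)$, the data then agree with a sample in which each class is i.i.d. and has length $T_m$ or $T_m+1$. We work with this sample in Sections A.2 and A.3.

The average $\mathbb E_T$ is a convex combination of the class averages. By Jensen's inequality, an exponential moment bound for a convex functional of each class average also holds for $\mathbb E_T$.

Call $Z$ *$(V,M)$-Bernstein* if $\mathbb E|Z|^j\le\frac12j!\,V^2M^{j-2}$ for all integers $j\ge2$. If $\|Z\|_{\psi_1}\le x$, then $Z$ is $(2x,x)$-Bernstein. We also use $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$.

**Lemma 3.** *Let $x>0$.*

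*(a) If $Z$ is $(V,M)$-Bernstein, then $|(\mathbb E_T-\mathbb E)Z|\le V\sqrt{2x/T_m}+Mx/T_m$ with probability at least $1-2e^{-x}$.*

*(b) Let $h(z)=\min\{\ell z,uz\}$. If $a\le1$ and each $X_i$ is $(1,1/a)$-Bernstein, then with probability at least $1-\delta/100$, all $(\lambda_0,\lambda)$ satisfy*
$$|(\mathbb E_T-\mathbb E)h(\lambda_0+\lambda'\mathbf X)|\le40ua(|\lambda_0|+|\lambda|_1).$$

*(c) Suppose a class of events picks out at most $S$ subsets of any $2T_m+2$ points. Let $\mathbb P_T$ be the empirical measure. With probability at least $1-4e^{-x}$, both $\mathbb P_T(A)-2\mathbb P(A)$ and $\mathbb P(A)-2\mathbb P_T(A)$ are at most $(4\log(4S)+8x)/T_m$ for every $A$ in the class.*

**Proof of Lemma 3.** (a) Bernstein's inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10) bounds the log moment generating function of each centered class average by
$$\frac{z^2V^2}{2(T_m-M|z|)},\qquad |z|<T_m/M.$$
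This bound passes to $\mathbb E_T$, and Chernoff's bound gives the tail.

(b) By positive homogeneity, it suffices to bound the supremum $W$ of the left side over the unit $\ell_1$ ball. Within a residue class, symmetrization costs a factor 2 inside any convex increasing function. Removing the $u$-Lipschitz map $h$, which vanishes at zero, costs a further factor $2u$ (Ledoux and Talagrand, 1991, Theorem 4.12). What remains is the largest absolute Rademacher average of $1,X_2,\dots,X_N$. The bound in (a) at $z=T_ma/2$ therefore gives
$$\mathbb E\exp\{T_maW/(8u)\}\le2Ne^{T_ma^2/4}.$$
Apply Markov's inequality and $T_ma^2=\log(2N/\delta)\ge\log4$.

(c) Let $P'$ be the empirical measure of a residue class, and put $z=(\log(4S)+x)/T_m$. The relative Vapnik–Chervonenkis inequalities state that each of $\mathbb P-P'\le2\sqrt{z\mathbb P}$ and $P'-\mathbb P\le2\sqrt{zP'}$ holds on all the events with probability at least $1-e^{-x}$ (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). So the supremum $W$ of either $\mathbb P-2P'$ or $P'-2\mathbb P$ exceeds $4z$ with probability at most $e^{-x}$. Integrating over $x$ gives $\mathbb E\exp\{T_mW/8-\frac12\log(4S)\}\le2$. This passes to $\mathbb P_T$, and Markov's inequality finishes the proof. ∎

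### A.3 Statistical Guarantees

Below, $C$ may change from line to line and $c_0$ is taken sufficiently small. We write *whp* for "with probability at least $1-\delta/20$." Each proof intersects fewer than twenty such events.

We combine Lemma 3(a) with union bounds in two ways. For $O(N)$ variables, we take $x=CT_ma^2$. In particular, $\max_i|\hat\kappa_i-\kappa_i|\le Ca$ whp. For at most $\binom Kk(C/v)^{2k}$ variables, we take $x=CT_mv^2$, which suffices because $v^2\ge k/T_m$.

We also use the following fact about nonnegative numbers:
$$D^2\le D_T^2+C(Dx+x^2)\quad\text{implies}\quad D\le D_T+C'x.\tag{A5}$$

**Proof of Theorem 1.** Since $\mathcal H$ contains the constant SDF, $D^*\le\|1-n^0\|_2\le1+L$. Let
$$\mathcal Y=\{\mathbf f'\eta:\ \eta\in\mathcal H,\ \|\mathbf f'\eta\|_1\le2L+7\}.$$
By Assumption 2(ii), each $y\in\mathcal Y$ has $\|y\|_{\psi_2}\le R:=L(2L+8)$ and hence $D(y)\le C$.

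*Claim 1:* Let $q=2$ and $y\in\mathcal Y$, and write $D=D(y)$. Then $\|n_y\|_{\psi_2}\le C$, and both $\phi(y,g)$ and $(y-n_y)^2$ are $(CB(D+\varepsilon),CB^2)$-Bernstein.

*Proof of Claim 1:* By (A1), $\|g\|_{\psi_2}\le CD$. This bounds the norm of $n_y=(y-g/2)_+$. We have $\phi(y,g)=y^2-(y-g/2)_+^2$ and $y-n_y=\min\{y,g/2\}$. Therefore
$$\max\{|\phi(y,g)|,\ (y-n_y)^2\}\le2y_-^2+2|g|(|y|+|g|).$$
The last term has $\psi_1$ norm at most $CD$, so it is $(CD,C)$-Bernstein.

Positivity of admissible SDFs gives $\|y_-\|_2\le D$. If $|y|\le L$, it follows that $y_-^2$ is $(LD,L^2)$-Bernstein. Otherwise put $x_0=2R^2\log(e/\varepsilon)$ and use $y_-^2\le\min\{y_-^2,x_0\}+(y^2-x_0)_+$. The $j$th moment of the first term is at most $x_0^{j-1}D^2$. Since $\mathbb P(y^2>x)\le2e^{-x/R^2}$, that of the second is at most $2\varepsilon^2j!R^{2j}$. The claim follows.

*Claim 2:* Whp, Problem 1 is feasible and $D_T(\hat y)\le D^*+CB\varepsilon$.

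*Proof of Claim 2:* Choose a nonrandom $y^\circ=\mathbf f'\eta^\circ$ with $\eta^\circ\in\mathcal H$, and $n^\circ\in\mathcal N$, such that $\|y^\circ-n^\circ\|_q\le D^*+\varepsilon$. Then $\|y^\circ\|_1\le L+3$, so $y^\circ\in\mathcal Y$. We can arrange $\|n^\circ\|_{\psi_2}\le C$, by Assumption 2(iii) if $q=1$ and by taking $n^\circ=n_{y^\circ}$ if $q=2$.

Lemma 3(a), with Claim 1 when $q=2$, gives whp
$$\|y^\circ-n^\circ\|_{T,q}\le\|y^\circ-n^\circ\|_q+CB\varepsilon,\qquad \|n^0\|_{T,2}+\|n^\circ\|_{T,2}\le C .$$
It also allows $\zeta=Ca$ in Lemma 2. That lemma yields $\check n\in\mathcal N_T$ with $\|\check n-n^\circ\|_{T,q}\le C\Lambda a$. Finally, $D_T(\hat y)\le D_T(y^\circ)+\varepsilon$.

*Claim 3:* Whp, every sub-Gaussian linear combination $y$ of at most $k$ factors satisfies
$$\|y\|_{T,2}\le C\|y\|_{\psi_2},\qquad \|y\|_1\le\|y\|_{T,1}+Cv\|y\|_{\psi_2}.$$

*Proof of Claim 3:* For each set of $k$ factors, these combinations form a space of dimension at most $k$. Its $\psi_2$ unit ball has a $v$-net of at most $(3/v)^k$ points. By Lemma 3(a), whp all points of all these nets satisfy $\|y\|_{T,2}\le C$ and $\|y\|_1\le\|y\|_{T,1}+Cv$. The supremum $W$ of $\|\cdot\|_{T,2}$ over a unit ball then satisfies $W\le C+vW$. This proves the first bound, and approximation by net points proves the second.

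*Claim 4:* Whp, $D(y)\le D_T(y)+CB\varepsilon$ for all $y\in\mathcal Y$.

*Proof of Claim 4:* Choose a nonrandom $v$-net inside $\mathcal Y$ for the $\psi_2$ norm, with at most $\binom Kk(C/v)^k$ points. Apply (A1), (A2), and Lemma 3(a) at these points. If $q=1$, the bound $|\phi|\le|y|$ gives $D\le D_T+C\varepsilon$. If $q=2$, Claim 1 gives $D^2\le D_T^2+C(DB\varepsilon+B^2\varepsilon^2)$, and (A5) applies. The functions $D$ and $D_T$ are 1-Lipschitz for $\|\cdot\|_2$ and $\|\cdot\|_{T,2}$, respectively. Claim 3 therefore extends the bound from the net to $\mathcal Y$.

It remains to show that $\hat y\in\mathcal Y$. Elements of $\mathcal N_T$ are nonnegative with mean one, so Claim 2 gives $\|\hat y\|_{T,1}\le1+D_T(\hat y)\le L+3$. Claim 3 and Assumption 2(ii) then give
$$\|\hat y\|_1\le L+3+\tfrac12(1+\|\hat y\|_1).$$
Hence $\hat y\in\mathcal Y$, and Claims 2 and 4 prove the theorem. ∎

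**Proof of Theorem 2.** Constants now depend only on $(\ell,u)$. Let $\mathcal Y=\{[\mathbf f'\eta]_I:\eta\in\mathcal H\}$.

*Claim 5:* It suffices to treat unwinsorized returns that are $(1,1/a)$-Bernstein.

*Proof of Claim 5:* The winsorized return $\tilde X_i$ is $(1,1/a)$-Bernstein, and $\mathbb E|X_i-\tilde X_i|\le a$. So winsorizing changes $\mathbb E[nX_i]$ by at most $ua$ for every $I$-valued $n$. Put $\tau=u\Lambda a\le1/2$. The winsorized market satisfies Assumption 1 with $2\Lambda$. If $n$ is admissible in either market, then $(1-\tau)n+\tau n^0$ is admissible in the other. The two population distances thus differ by at most $u\tau\le C\varepsilon$ at every $y$.

*Claim 6:* For each fixed $y^\circ\in\mathcal Y$, whp $\mathcal N_T$ is nonempty and $D_T(y^\circ)\le D(y^\circ)+C\varepsilon$.

*Proof of Claim 6:* Choose $n^\circ\in\mathcal N$ with $\|y^\circ-n^\circ\|_q\le D(y^\circ)+\varepsilon$. The variable $|y^\circ-n^\circ|^q$ is $(C\|y^\circ-n^\circ\|_2^{q-1},C)$-Bernstein. Hence $\|y^\circ-n^\circ\|_{T,q}\le\|y^\circ-n^\circ\|_q+Ca$ whp. For $I$-valued $n$, the product $nX_i$ is $(u,u/a)$-Bernstein. So Lemma 2 applies whp with $\zeta=Ca$, and it moves $n^\circ$ by at most $C\Lambda a$.

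*Claim 7:* Whp, for all $y,y'\in\mathcal Y$ and $\eta\in\mathcal H$,
$$\|y-y'\|_{T,2}^2\le2\|y-y'\|_2^2+Cv^2,\qquad \mathbb P(\mathbf f'\eta\notin I)\le2\mathbb P_T(\mathbf f'\eta\notin I)+Cv^2 .$$

*Proof of Claim 7:* For $0\le x<u-\ell$, the inequality $[z]_I-[z']_I>x$ holds exactly when $z-z'>x$, $z-\ell>x$, and $u-z'>x$. For larger $x$ it never holds. Each event $\{|y-y'|>x\}$ is therefore a fixed Boolean combination of six half-spaces, each involving at most $2k$ factors. Each event $\{\mathbf f'\eta\notin I\}$ is a union of two such half-spaces. Counting supports and applying Sauer's lemma gives $\log S\le CT_mv^2$ in Lemma 3(c). This proves the second bound. For the first, integrate $2x\,\mathbb P_T(|y-y'|>x)$ over $[0,u]$.

*Claim 8:* Whp, $D(y)\le D_T(y)+C\varepsilon$ for all $y\in\mathcal Y$.

*Proof of Claim 8:* On a fixed support, $\mathcal Y$ is a monotone transform of a subset of a $k$-dimensional vector space, so its pseudo-dimension is at most $k$. A $[0,1]$-valued class of that dimension has $L^1$ packing number at most $e(k+1)(2e/x)^k$ at scale $x$, under any law (Haussler, 1995). Taking $x$ of order $v^2$ shows that $\mathcal Y$ contains a nonrandom $v$-net in $L^2$ with at most $\binom Kk(C/v)^{2k}$ points.

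At a net point $y$, write $\phi(y,g)=h(g)+\rho$, where $h(g)=\min_{n\in I}gn$. Then $0\le\rho\le u^q$.

For $q=2$, we have $\rho=(n_y-y)^2+gn_y-h(g)$. If $n_y$ is interior to $I$, then $g=2(y-n_y)$. If $n_y=\ell$ then $g\ge0$, and if $n_y=u$ then $g\le0$. In both boundary cases $gn_y=h(g)$. Thus $\rho\le3u|n_y-y|$. For either value of $q$, it follows that $\rho$ is $(CD(y)^{q-1},C)$-Bernstein.

Apply Lemma 3(a) to $\rho$, and apply Lemma 3(b) with (A1) to $h(g)$. By (A2), whp every net point satisfies
$$Q(y)\le Q_T(y)+C\{D(y)^{q-1}(v+\Lambda a)+v^2\}.$$
This proves the claim on the net, using (A5) when $q=2$. Claim 7 and the Lipschitz property of $D$ and $D_T$ extend it to $\mathcal Y$.

To finish, choose $\eta^\circ$ that meets the population constraints and has $D(\mathbf f'\eta^\circ)\le D^*+\varepsilon$. Whp, the sample mean of $\mathbf f'\eta^\circ$ is within $Ca$ of one. Mixing it with one of the constants $1\pm\gamma$, with weight at most $Ca/\gamma$, makes that mean one. The resulting loadings are feasible for Problem 2, because $b\ge2$ and the constant is always available. Claim 6 gives $D_T(\hat y)\le D^*+C\varepsilon$, and Claim 8 gives the first inequality of the theorem. The second follows from Claim 7, since $\mathbb P_T(\mathbf f'\hat\eta\notin I)=0$. The variant described in Section 2.4 follows directly from Claims 5, 6, and 8. ∎

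### A.4 Lower Bounds

We specify each market through payoffs $Y_i$ with $\|Y_i\|_2\le4$. Set $X_i=(Y_i+8)/12$ and use constant spreads with $\kappa_i=2/3$. Small scales $\sigma_i$ keep gross returns positive. Unused assets are duplicates, and unused factors are zero.

Every $n\in\mathcal N$ has $\mathbb E[nY_i]\le0$. Conversely, suppose $n\in[1-\gamma,1+\gamma]$ has mean one and $\mathbb E[nY_i]\le-x\le0$ for all $i$. Then $0\le\mathbb E[nX_i]\le\kappa_i-x/12$, so $n$ is admissible with slack $x/12$. For any nonnegative combination $Z$ of the $Y_i$, we also have
$$\mathbb E[yZ]\le\|Z\|_\infty D(y),\qquad |\mathbb Ey-1|\le D(y).\tag{A6}$$

A *sign* is a variable uniform on $\{-1,1\}$. We use two standard testing facts. The two error probabilities of a test sum to at least one minus the total variation distance. That distance is at most $\frac12\sqrt{\chi^2}$. Throughout, $\mathbf j=(j_1,\dots,j_s)$ ranges over $\{1,\dots,J\}^s$, and $\mathbb E_0$ is expectation under $P_0$.

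**Proof of Theorem 3(a).** Set
$$s=\lfloor(\gamma\Lambda/48)^2\rfloor,\qquad J=\lfloor(N-2)/s\rfloor,\qquad \theta^2=\min\Big\{1,\ \frac sT\log\Big(1+\frac J{20s}\Big)\Big\}.$$
Then $J\ge N/(2s)$ and $J/(20s)\ge N/\Lambda^4$. So $\theta$ is at least a constant multiple of the stated rate.

Under $P_0$, let $A$ be uniform on $\{1,\dots,s\}$ and let $F,f_2,f_3,\xi_1,\dots,\xi_J$ be signs, all independent. For $\iota\in\{2,3\}$, let $P_{\iota,\mathbf j}$ have density $1+\theta f_\iota\xi_{j_A}$ with respect to $P_0$. Write $\iota'$ for the other index in $\{2,3\}$. The payoffs are
$$Y_0=\gamma/4-f_2-f_3,\qquad Y_{p,j}=\sqrt s\,\mathbb I[A=p](\xi_j+F)\quad(p\le s,\ j\le J).$$

Under $P_{\iota,\mathbf j}$, the SDF $1+\frac\gamma4f_{\iota'}$ values every payoff at zero, so the design is correctly specified. The SDF $n^0=1+\frac\gamma2(f_{\iota'}-F)$ values $Y_0$ at $-\gamma/4$ and each $Y_{p,j}$ at $-\gamma/(2\sqrt s)$. Its slack is at least $\gamma/(48\sqrt s)\ge1/\Lambda$.

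For a function $y$ of the factors, put $b_i=\mathbb E_0[yf_i]$. Apply (A6) to $Z=s^{-1/2}\sum_pY_{p,j_p}=\xi_{j_A}+F$ and to $Z=Y_0$. This gives
$$\theta b_\iota\le2D(y),\qquad b_2+b_3\ge\gamma/4-4D(y).$$
If $D(y)\le\gamma\theta/40$, then $b_\iota\le\gamma/20$ and $b_{\iota'}\ge\gamma/10$. Such a $y$ must depend on $f_{\iota'}$, and comparing $b_2$ with $b_3$ reveals $\iota$. Both assertions follow if $\iota$ cannot be reliably tested.

Let $\bar P_\iota$ be the average of $P_{\iota,\mathbf j}^{\otimes T}$ over $\mathbf j$. Two independent uniform draws of $\mathbf j$ agree in $O\sim\mathrm{Bin}(s,1/J)$ coordinates. Hence
$$1+\chi^2(\bar P_\iota,P_0^{\otimes T})=\mathbb E\Big(1+\frac{\theta^2O}s\Big)^T\le\exp\Big\{\frac sJ\big(e^{T\theta^2/s}-1\big)\Big\}\le e^{1/20}.$$
The total variation distance between $\bar P_2$ and $\bar P_3$ is thus below $0.23$. Every test errs with probability above $1/3$ under some design. ∎

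**Proof of Theorem 3(b).** Set
$$s=k-1,\qquad J=\lfloor(K-1)/s\rfloor\ge\lfloor K/k\rfloor,\qquad \omega=\frac\gamma{8U},\qquad \theta^2=\min\Big\{1,\ \frac{\omega s\log J}{4T}\Big\}.$$
Under $P_0$, let $A$ be uniform on $\{1,\dots,s\}$ and let $F,H,\xi_1,\dots,\xi_J$ be signs, all independent. The nonconstant factors are $\mathbb I[A=p]\xi_j$, and the only payoff is $Y=\gamma\theta/2+H+F$. Let $P_{\mathbf j}$ have density $1+\theta H\xi_{j_A}$.

The SDF $1-\frac\gamma2\xi_{j_A}$ uses $k-1$ nonconstant factors and values $Y$ at zero. Subtracting $\frac\gamma2F$ from it gives an SDF with slack $\gamma/24$.

Fix a function $y$ of the factors with $|y|\le U$, and put $b_{p,j}=-\mathbb E_0[y\xi_j\mid A=p]$. Under $P_{\mathbf j}$,
$$\mathbb E[yY]=\frac{\gamma\theta}2\,\mathbb Ey-\frac\theta s\sum_pb_{p,j_p}.$$
Call $y$ *successful* at $\mathbf j$ if $D(y)\le\gamma\theta/14$ under $P_{\mathbf j}$. By (A6) and $|Y|\le3$, success implies $s^{-1}\sum_pb_{p,j_p}\ge\gamma/4$. Since $|b_{p,j}|\le U$, at least $\omega s$ indices $p$ then have $b_{p,j_p}\ge\gamma/8$.

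Bessel's inequality gives $\sum_jb_{p,j}^2\le U^2$. So for each $p$, at most $\omega^{-2}$ values of $j$ have $b_{p,j}\ge\gamma/8$. For $J_0$ large, the fraction of vectors $\mathbf j$ at which $y$ succeeds is therefore at most
$$2^s(\omega^{-2}/J)^{\omega s}\le J^{-\omega s/2}.$$

Each sample likelihood ratio has second moment $(1+\theta^2)^T\le J^{\omega s/4}$ under $P_0^{\otimes T}$. By the Cauchy–Schwarz inequality, the success probability of any rule, averaged over $\mathbf j$, is at most
$$\big(J^{\omega s/4}J^{-\omega s/2}\big)^{1/2}=J^{-\omega s/8}.$$
This is at most $1/2$ for $J_0$ large. ∎

**Proof of Theorem 4.** Let $s$ be the largest odd integer not exceeding $\min\{d/(2\theta),\sqrt N/6\}$. It is at least a third of that minimum. Since $T\theta^2\ge\log2$ and $d\le1/4$,
$$2s\theta\le d,\qquad s^2\le\min\{N,T\}/36,\qquad J:=\lfloor(N-3)/s\rfloor\ge N/(2s).$$

Under $P_0$, let $F,H,G_p,\xi_{p,j}$ be independent signs, for $p\le s$ and $j\le J$. Under $P_{\mathbf j}$, the $s$ variables $\xi_{p,j_p}$ have mean $\theta$ instead, and everything else is unchanged. Let $G=\operatorname{sign}\sum_pG_p$. The nonconstant factor is $f=(H+G)/2$, and the payoffs are
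$$d+F+H,\qquad d+F-H,\qquad d+F+G_p+\xi_{p,j}.$$
The SDF $n^0=1-F$ values each payoff at no more than $-1/2$. Together with the bounds $|X_i|\le1$, $|f|\le1$, and $n^0\le2$, this gives (i).

Put $\varrho=\mathbb E[GG_p]=2^{-(s-1)}\binom{s-1}{(s-1)/2}$. The usual bound on central binomial coefficients gives $\varrho\ge1/(2\sqrt s)$, and Bessel's inequality gives $s\varrho^2\le1$.

To treat all designs together, let $\vartheta=\theta$ under $P_{\mathbf j}$. Under $P_0$, let $\vartheta=0$ and fix any $\mathbf j$. Define
$$\nu=\frac{\vartheta}{2-\vartheta^2+s\varrho^2}\in[\vartheta/3,\vartheta],\qquad x^*=-s\nu\varrho,\qquad \eta^*=(1,2x^*)',$$
and $V^*=d^2+(x^*)^2+s\nu^2(2-\vartheta^2)$. The bound $2s\theta\le d$ gives $d^2\le V^*\le2d^2$.

*Claim 9:* For every $\eta$, $Q(y_\eta)\ge V^*+(\eta_1-1)^2+\frac18(\eta_2-\eta_2^*)^2$.

*Proof of Claim 9:* For $z\in\mathbb R$, let
$$Z_z=(d+|z|)(d+F)+(x^*+z)H+\nu\sum_p(G_p+\xi_{p,j_p}).$$
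This is a nonnegative combination of the payoffs, because $d+|z|\ge|x^*+z|+s\nu$. Hence $\operatorname{Cov}(n,Z_z)\le-\mathbb EZ_z$ for every $n\in\mathcal N$. For such $n$,
$$\begin{aligned}\mathbb E(y_\eta-n)^2-(\eta_1-1)^2&=\operatorname{Var}(y_\eta-n)\\&\ge2\operatorname{Cov}(y_\eta-n,Z_z)-\operatorname{Var}Z_z\\&\ge2\eta_2\operatorname{Cov}(f,Z_z)+2\mathbb EZ_z-\operatorname{Var}Z_z .\end{aligned}$$
The three moments are
$$2\operatorname{Cov}(f,Z_z)=z,\qquad \mathbb EZ_z=d(d+|z|)+s\nu\vartheta,$$
$$\operatorname{Var}Z_z=(d+|z|)^2+(x^*+z)^2+s\nu^2(2-\vartheta^2).$$
Since $s\nu\vartheta=s\nu^2(2-\vartheta^2)+(x^*)^2$, the lower bound equals $V^*+(\eta_2-\eta_2^*)z-2z^2$. Take $z=(\eta_2-\eta_2^*)/4$.

*Claim 10:* $Q(y_{\eta^*})\le V^*$.

*Proof of Claim 10:* Let $n^*=y_{\eta^*}-(Z_0-\mathbb EZ_0)$. It has mean one, and $|n^*-1|\le d+6s\theta\le1$. Direct calculation gives
$$\mathbb E[n^*F]=-d,\qquad \mathbb E[n^*H]=0,\qquad \mathbb E[n^*\xi_{p,j_p}]=-\mathbb E[n^*G_p]=\nu(1+s\varrho^2),$$
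and $\mathbb E[n^*\xi_{p,j}]=0$ for $j\ne j_p$. So $n^*\in\mathcal N$, and $\mathbb E(y_{\eta^*}-n^*)^2=\operatorname{Var}Z_0=V^*$.

Claims 9 and 10 prove (ii). Under $P_0$, we have $\eta_2^*=0$. Under all the $P_{\mathbf j}$, the loading $\eta_2^*$ takes a common value with
$$|\eta_2^*|\ge\frac{\theta\sqrt s}3\ge\frac{\min\{\sqrt{d\theta},\,N^{1/4}\theta\}}{3\sqrt{18}}.$$
This is more than twice the bound in the theorem. An estimator with error below that bound would therefore distinguish $P_0^{\otimes T}$ from the average $\bar P$ of the $P_{\mathbf j}^{\otimes T}$. However,
$$1+\chi^2(\bar P,P_0^{\otimes T})=\Big(1+\frac{(1+\theta^2)^T-1}J\Big)^s\le\exp\Big\{\frac{2s^2}{\min\{N,T\}}\Big\}\le e^{1/18}.$$
The total variation distance is below $0.13$, so every test errs with probability above $1/3$ under some design. ∎
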